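# A trace-free Korn inequality for the mass conserving mixed stress method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity block of the condensed mass conserving mixed stress (MCS) discretization of the Stokes equations contains a grad-div term, added because the discrete stresses are trace-free. We ask whether this term is needed. For polynomial degree $k\ge2$ we show that without it the block remains coercive, uniformly in the mesh size, on shape regular tetrahedral meshes. The same holds on quasi-uniform triangular meshes if the boundary is no-slip, except possibly for a straight outlet with vanishing tangential velocity that has the domain on one side. Both results rest on a discrete trace-free Korn inequality with projected jumps, whose constant in the hybrid discontinuous Galerkin norm is also independent of $k$. The term cannot be omitted in general for $k=1$, nor in two dimensions in the presence of a traction boundary.

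## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope. We write $\varepsilon(u)$ for the symmetric gradient and $\operatorname{dev}$ for the trace-free part of a matrix. For $\nu>0$ and a parameter $\theta\in[0,1]$, consider the Stokes system in the form

$$
-\operatorname{div}\Big(\nu\operatorname{dev}\varepsilon(u)+\theta\,\frac{\nu}{d}\,(\operatorname{div}u)I\Big)+\nabla p=f,\qquad \operatorname{div}u=0\qquad\text{in }\Omega. \tag{1}
$$

The boundary has three parts. The velocity vanishes on $\Gamma_D$, which has positive measure. The traction vanishes on $\Gamma_N$. The tangential velocity and the normal traction vanish on $\Gamma_{\tilde N}$. The solution does not depend on $\theta$, but the velocity block of a discretization does.

The MCS method [7, 8] approximates the velocity in $H(\operatorname{div})$ and the viscous stress by trace-free matrices. Kogler, Lederer and Schöberl [13] hybridize it, eliminate the stress, and construct auxiliary space preconditioners for the resulting velocity block $A_\theta$. They take $\theta=1$, on the grounds that a trace-free stress gives no control over the divergence [13, Section 4.1].

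On a single element this is certainly true. We ask whether it is still true after assembly: **is $A_0$ already coercive?** The question also matters beyond incompressible flow. The operator $-\operatorname{div}\operatorname{dev}\varepsilon$ is the viscous operator of a compressible fluid without bulk viscosity, and there a grad-div term changes the model.

An affirmative answer amounts to a Korn inequality for $\operatorname{dev}\varepsilon$. It has to hold for normal-continuous fields of degree $k$ whose tangential jumps are seen only through their moments up to degree $k-1$.

Broken Korn inequalities for the full symmetric gradient go back to Brenner [2], and their jump terms were reduced in [6, 10, 11, 16]. Less is known for $\operatorname{dev}\varepsilon$. In three dimensions its kernel consists of quadratic polynomials [3, 19]. Williams and Hong [21] extended Brenner's argument to this setting, and the case $d=3$, $k\ge3$ below is essentially theirs. A version for piecewise linear fields with full jumps is given in [9, Appendix A]. For $k=2$, the degree used in most experiments of [13], quadratic moments of the jumps are not available. Theorem 1 shows that linear ones suffice.

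In two dimensions $\operatorname{dev}\varepsilon$ is the Cauchy–Riemann operator. Its kernel is infinite dimensional, and no finite set of tangential moments yields a Korn inequality for piecewise $H^1$ fields (Remark 1). Our main result, Theorem 2, is that the inequality nevertheless holds on the Finite Element space for every $k\ge2$, with a constant independent of $h$ and $k$. We assume that $\Gamma_N=\emptyset$ and that $\Gamma_{\tilde N}$ lies in a line which does not meet $\Omega$. For finitely many low degrees we also need quasi-uniformity, which [13] assumes throughout. We are not aware of an earlier inequality of this kind.

The proof uses three different mechanisms:

- for large $k$, an estimate of the leading Legendre coefficient of a nearly holomorphic polynomial;
- for each fixed $k\ge5$, Euler's formula for planar graphs;
- for $k=2,3,4$, an energy identity for second derivatives.

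We also show by examples that the restrictions $k\ge2$ and, for $d=2$, $\Gamma_N=\emptyset$ cannot be removed.

**Outline.** Section 2 fixes notation. Section 3 introduces the spaces and norms together with two technical results. Section 4 recalls the MCS method and its static condensation. The main results and their consequences for preconditioning are in Section 5, and Section 6 treats the lowest order case.

## 2. Notation

Let $\mathcal T_h$ be a conforming, shape regular simplicial mesh of $\Omega$ that resolves the boundary parts. Diameters of elements and facets are $h_T$ and $h_F$, and $h=\max_T h_T$. Quasi-uniformity is assumed only where we say so. The facets of $T$ form the set $\mathcal F_T$. The interior facets and those on $\Gamma_D$ and $\Gamma_{\tilde N}$ form $\mathcal F_h^0$, $\mathcal F_h^D$ and $\mathcal F_h^{\tilde N}$.

The $L^2$ inner product and norm on a set $D$ are $(\cdot,\cdot)_D$ and $\|\cdot\|_D$, and we drop the subscript for the whole domain. Derivatives are taken element by element unless stated otherwise. Polynomials of degree at most $k$ are denoted by $\mathbb P^k$, and the $L^2$ projection onto them on a facet by $\Pi^k$. The Legendre polynomial $L_k$ is normalized by $L_k(1)=1$ and transported affinely to edges.

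Normal, tangential and normal-tangential traces are $v_n$, $v_t$ and $\tau_{nt}$. The jump is $[\![v]\!]$, and on a boundary facet it is the trace. Skew-symmetric and trace-free matrices form the spaces $\mathbb K$ and $\mathbb D$.

Constants hidden in $\lesssim$ and $\sim$ may depend on $\Omega$, its boundary parts and the shape regularity. Where quasi-uniformity is assumed they may depend on its constant. They never depend on $h$ or $\nu$, and **they do not depend on $k$**, except in Section 5.3 and Appendix A.

## 3. Finite Elements and norm equivalences

For $k\ge1$ we use the spaces

$$
\begin{aligned}
V_h&=\{u\in\mathbb P^k(\mathcal T_h,\mathbb R^d)\cap H(\operatorname{div},\Omega):u_n=0\text{ on }\Gamma_D\},\\
\hat V_h&=\{\hat u:\ \hat u|_F\in\mathbb P^{k-1}(F,\mathbb R^d)\text{ is tangential on every facet},\ \hat u=0\text{ on }\Gamma_D\cup\Gamma_{\tilde N}\},\\
\Sigma_h&=\{\tau\in\mathbb P^k(\mathcal T_h,\mathbb D):\tau_{nt}\in\mathbb P^{k-1}(F,\mathbb R^d)\text{ on every facet of every element}\},\\
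W_h&=\mathbb P^{k-1}(\mathcal T_h,\mathbb K),\qquad Q_h=\mathbb P^{k-1}(\mathcal T_h),\qquad \mathcal V_h=V_h\times\hat V_h .
\end{aligned}
$$

For $F\in\mathcal F_T$ and $g\in\mathbb P^k(F,\mathbb R^d)$, the jump norm is

$$
\|g\|_{j,F}^2:=\sup_{\sigma\in\mathbb P^k(T,\mathbb R^d)}\frac{(g,\sigma)_F^2}{\|\sigma\|_T^2}\ \sim\ h_F^{-1}\sum_{m=0}^k k(k-m+1)\|(\Pi^m-\Pi^{m-1})g\|_F^2 , \tag{2}
$$

where $\Pi^{-1}=0$. The equivalence is [20, Theorem 2]. It shows that the choice of the adjacent element is immaterial up to a constant, and that

$$
h_F^{-1}\|g\|_F^2\lesssim\|g\|_{j,F}^2,\qquad\text{and, for }d=2,\quad \|L_k\|_{j,F}\sim1. \tag{3}
$$

We compare the semi-norm

$$
|(u,\hat u)|_{\operatorname{dev},h}^2:=\sum_{T\in\mathcal T_h}\Big(\|\operatorname{dev}\varepsilon(u)\|_T^2+\sum_{F\in\mathcal F_T}\|\Pi^{k-1}(u-\hat u)_t\|_{j,F}^2\Big)
$$

with the hybrid discontinuous Galerkin (HDG) norm of [13],

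$$
\|(u,\hat u)\|_{\varepsilon,h}^2=|(u,\hat u)|_{\operatorname{dev},h}^2+d^{-1}\|\operatorname{div}u\|^2 .
$$

The triangle inequality removes the facet variable:

$$
\mathcal E(u)^2:=\|\operatorname{dev}\varepsilon(u)\|^2+\sum_{F\in\mathcal F_h^0\cup\mathcal F_h^D\cup\mathcal F_h^{\tilde N}}\|\Pi^{k-1}[\![u]\!]_t\|_{j,F}^2\ \lesssim\ |(u,\hat u)|_{\operatorname{dev},h}^2 . \tag{4}
$$

### 3.1. Technical results

The proofs for this subsection are in Appendix B.

For $d=3$, the kernel of $\operatorname{dev}\varepsilon$ is the space of conformal Killing fields

$$
\mathbf{CK}=\{a+Wx+\lambda x+2(b\cdot x)x-|x|^2b:\ a,b\in\mathbb R^3,\ W\in\mathbb K,\ \lambda\in\mathbb R\}.
$$

Their tangential traces are quadratic, but they are determined by linear moments.

**Lemma 1.** *Let $d=3$, let $F$ be a facet and $q\in\mathbf{CK}$. Then $\|q_t\|_F\lesssim\|\Pi^1q_t\|_F$. Moreover, if $q$ vanishes on $F$, then $q=0$.*

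For $d=2$ we identify points with $z=x_1+ix_2$ and vector fields with $u=u_1+iu_2$. With $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$,

$$
2\partial u=\operatorname{div}u+i\operatorname{curl}u,\qquad |\operatorname{dev}\varepsilon(u)|^2=2|\bar\partial u|^2,\qquad |\nabla u|^2=4|\bar\partial u|^2+2\det\nabla u. \tag{5}
$$

**Lemma 2.** *Let $d=2$ and $\delta>0$. There are $k_\delta$ and $C_\delta$, depending only on $\delta$ and the shape regularity, with the following property. If $k\ge k_\delta$, $v\in\mathbb P^k(T,\mathbb C)$, $F\in\mathcal F_T$ and $(I-\Pi^{k-1})v|_F=cL_k$, then*

$$
|c|\le\delta\|\nabla v\|_T+C_\delta\|\bar\partial v\|_T .
$$

## 4. The MCS method

The hybridized method seeks $\sigma\in\Sigma_h$, $(u,\hat u,\omega)\in\mathcal V_h\times W_h$ and $p\in Q_h$ such that

$$
\begin{aligned}
-\nu^{-1}(\sigma,\tau)+b(\tau,(u,\hat u,\omega))&=0,\\
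b(\sigma,(v,\hat v,\eta))+\theta\nu d^{-1}(\operatorname{div}u,\operatorname{div}v)-(\operatorname{div}v,p)&=(f,v),\\
(\operatorname{div}u,q)&=0
\end{aligned}
$$

for all test functions from the same spaces. Here

$$
b(\tau,(u,\hat u,\omega))=\sum_{T\in\mathcal T_h}\Big(-(\tau,\nabla u-\omega)_T+(\tau_{nt},(u-\hat u)_t)_{\partial T}\Big).
$$

### 4.1. Static condensation of local variables

By the first equation, $\nu^{-1}\sigma$ is the Riesz representative of $b(\cdot,(u,\hat u,\omega))$. Testing the second with $(0,0,\eta)$ shows that $\omega$ minimizes the norm of this representative. Eliminating $\sigma$ and $\omega$ therefore leaves a symmetric velocity block $A_\theta$ on $\mathcal V_h$ with quadratic form

$$
\|(u,\hat u)\|_{A_\theta}^2=\nu\min_{\omega\in W_h}\sup_{\tau\in\Sigma_h}\frac{b(\tau,(u,\hat u,\omega))^2}{\|\tau\|^2}+\theta\nu d^{-1}\|\operatorname{div}u\|^2 . \tag{6}
$$

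The operator preconditioned in [13] is $A_1$.

**Lemma 3.** *For $k\ge2$ there is $\gamma_k\ge1$, depending only on $k$ and the shape regularity, such that on $\mathcal V_h$*

$$
\gamma_k^{-1}\nu\,|\cdot|_{\operatorname{dev},h}^2\le\|\cdot\|_{A_0}^2\le(d+2)\,\nu\,|\cdot|_{\operatorname{dev},h}^2 .
$$

*The upper bound also holds for $k=1$.*

*Proof.* For the upper bound, let $\omega$ be the skew part of $\nabla u$. Since $\tau$ is trace-free and $\tau_{nt}$ has degree $k-1$, definition (2) bounds the contribution of $T$ to $b$ by

$$
\|\tau\|_T\Big(\|\operatorname{dev}\varepsilon(u)\|_T+\sum_{F\in\mathcal F_T}\|\Pi^{k-1}(u-\hat u)_t\|_{j,F}\Big).
$$

The Cauchy–Schwarz inequality gives the claim.

For the lower bound we use [13, Lemma 4], see also [7, 8]. It states that, for every $\omega$, the supremum in (6) is bounded below by a positive $k$-dependent multiple of

$$
\sum_T\Big(\|\operatorname{dev}(\nabla u-\omega)\|_T^2+h_T^{-1}\|\Pi^{k-1}(u-\hat u)_t\|_{\partial T}^2\Big).
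$$

As $\Sigma_h$ is discontinuous, this is a statement about single elements and needs only shape regularity. The symmetric part of $\operatorname{dev}(\nabla u-\omega)$ is $\operatorname{dev}\varepsilon(u)$, and (2) finishes the proof. ∎

## 5. Coercivity of $A_0$

By (4) and Lemma 3, we have to bound $\|\nabla u\|$ by $\mathcal E(u)$.

### 5.1. Three dimensions

**Theorem 1.** *Let $d=3$. Every piecewise $H^1$ field $u\in H(\operatorname{div},\Omega)$ with $u_n=0$ on $\Gamma_D$ satisfies*

$$
\|\nabla u\|^2\lesssim\|\operatorname{dev}\varepsilon(u)\|^2+\sum_{F\in\mathcal F_h^0\cup\mathcal F_h^D}h_F^{-1}\|\Pi^1[\![u]\!]_t\|_F^2 . \tag{7}
$$

*In particular, $\|\nabla u\|\lesssim\mathcal E(u)$ on $V_h$ for all $k\ge2$.*

*Proof.* Apart from Lemma 1, the argument follows [2, 21].

On a bounded Lipschitz domain in $\mathbb R^3$ one has $\|v\|_{H^1}\le C(\|\operatorname{dev}\varepsilon(v)\|+\|v\|)$, see [3, 19]. By Rellich's theorem, the last term can be replaced by any continuous semi-norm that is a norm on $\mathbf{CK}$. On $\Omega$ we take $\|v\|_{\Gamma_D}$, which is admissible by Lemma 1.

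On a tetrahedron of unit diameter we take the moments of $v$ against $\mathbf{CK}$. The resulting inequality persists under small affine perturbations of the tetrahedron. Its constant is therefore uniform over the compact family of shape regular tetrahedra. By scaling, there is a field $q$ with $q|_T\in\mathbf{CK}$ and

$$
h_T^{-1}\|u-q\|_T+\|\nabla(u-q)\|_T\lesssim\|\operatorname{dev}\varepsilon(u)\|_T\qquad\text{for all }T. \tag{8}
$$

Let $R^2$ be the right-hand side of (7). On $F\in\mathcal F_h^0\cup\mathcal F_h^D$, the jump of $q$ is the trace of a conformal Killing field, and $[\![u]\!]_n=0$. Lemma 1 gives

$$
\|[\![q]\!]\|_F\lesssim\|[\![q]\!]_n\|_F+\|\Pi^1[\![q]\!]_t\|_F\lesssim\|[\![q-u]\!]\|_F+\|\Pi^1[\![u]\!]_t\|_F .
$$

With the trace inequality and (8), it follows that $\sum_F h_F^{-1}\|[\![q]\!]\|_F^2\lesssim R^2$.

Nodal averaging [12] yields a continuous piecewise quadratic $\bar q$ that vanishes on $\Gamma_D$ and satisfies

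$$
\|\nabla(q-\bar q)\|^2\lesssim\sum_{F\in\mathcal F_h^0\cup\mathcal F_h^D}h_F^{-1}\|[\![q]\!]\|_F^2\lesssim R^2 .
$$

The inequality on $\Omega$ gives $\|\nabla\bar q\|\lesssim\|\operatorname{dev}\varepsilon(\bar q)\|=\|\operatorname{dev}\varepsilon(\bar q-q)\|\lesssim R$. Together with (8) this proves (7). The last claim follows from (3). ∎

### 5.2. Two dimensions

**Theorem 2.** *Let $d=2$ and $\Gamma_N=\emptyset$, and let $\Gamma_{\tilde N}$ be empty or contained in a line that does not meet $\Omega$. There is $k_0$, depending only on the shape regularity, such that*

$$
\|\nabla u\|\lesssim\mathcal E(u)\qquad\text{for all }u\in V_h \tag{9}
$$

*whenever $k\ge k_0$. On quasi-uniform meshes, (9) holds for all $k\ge2$. In both cases the constant is independent of $h$ and $k$.*

**Remark 1.** There is no planar analogue of (7), however many moments are used. Let $J$ be real, smooth and supported in the middle third of an interior edge $F$ with unit tangent $t$. Let $\chi$ be a cutoff supported inside the two adjacent triangles and equal to one near that middle third. The field

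$$
u(z)=\frac{\chi(z)}{2\pi i}\int_F\frac{tJ(\zeta)}{\zeta-z}\,d\zeta
$$

has the purely tangential jump $tJ$. On the fixed mesh, $\|\bar\partial u\|\le C\|J\|_{L^1(F)}$, whereas $\|\nabla u\|\ge C^{-1}|J|_{H^{1/2}(F)}$. Finitely many moment conditions on $J$ cannot make these comparable. The proof of Theorem 2 must therefore use that $u$ is a piecewise polynomial.

We first remove the outlet. If $\Gamma_{\tilde N}\neq\emptyset$, take its line as the real axis, reflect the mesh, and set $u(\bar z)=-\overline{u(z)}$. The reflection preserves $|\nabla u|$ and $|\bar\partial u|$. On the axis the normal component is continuous and the tangential jump is $\pm2u_t$. We may thus work on a fixed polygonal set all of whose boundary edges are Dirichlet edges. The argument below does not require this set to be Lipschitz.

We extend $u$ by zero, so that every jump is tangential. An oriented edge $e$ has initial vertex $a_e$ and edge vector $z_e\in\mathbb C$, and $e^*$ is its reverse. We let $[\![v]\!]_e$ be the value on the left minus the value on the right, and $\{v\}_e$ their mean. Going once around a vertex $a$ gives, for every piecewise polynomial $v$ extended by zero,

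$$
\sum_{e:\,a_e=a}[\![v]\!]_e(a)=0. \tag{10}
$$

On an edge $F$ with unit tangent $t$, the part of the jump that $\mathcal E$ does not see is

$$
(I-\Pi^{k-1})[\![u]\!]=c_FL_k\,t,\qquad c_F\in\mathbb R .
$$

**Lemma 4.** *For all $k\ge1$, with a constant depending only on the shape regularity,*

$$
\|\nabla u\|^2\lesssim\mathcal E(u)^2+\sum_Fc_F^2 . \tag{11}
$$

*Proof.* Put $\mathcal J^2=\sum_F\|[\![u]\!]\|_{j,F}^2$. By (3), $\mathcal J^2$ is bounded by a multiple of the right-hand side of (11).

With $v\times w=v_1w_2-v_2w_1$, we have $2\int_T\det\nabla u=\int_{\partial T}u\times\partial_tu$. The two sides of an edge together contribute the integrand $[\![u]\!]\times\partial_t\{u\}+\{u\}\times\partial_t[\![u]\!]$. Integrating the second term by parts along the edge gives

$$
2\int\det\nabla u=2\sum_F\int_F[\![u]\!]\times\partial_t\{u\}-\sum_a\sum_{e:\,a_e=a}\{u\}_e(a)\times[\![u]\!]_e(a). \tag{12}
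$$

By (2), the first sum is $\lesssim\mathcal J\|\nabla u\|$ in modulus. By (10), we may subtract from $\{u\}_e(a)$ the value of $u$ at $a$ in one fixed adjacent triangle. The difference is a bounded combination of jumps at $a$. Hence the term of $a$ is $\lesssim\sum_{e:\,a_e=a}|[\![u]\!]_e(a)|^2$.

It remains to estimate these point values without loss in $k$. Let $s$ be the affine coordinate on $F$ with end values $\pm1$. Extend it affinely to the adjacent triangles, whose union is $D_F$, with value zero at the opposite vertices. Then $|s|\le1$, and $s\,\partial_tu$ has degree $k$ on each of these triangles. By (2) and (3),

$$
\begin{aligned}
\sum_{a\in\partial F}|[\![u]\!](a)|^2&=\int_F\partial_t\big(s\,|[\![u]\!]|^2\big)=\frac2{h_F}\|[\![u]\!]\|_F^2+2\big([\![u]\!],[\![s\,\partial_tu]\!]\big)_F\\
&\lesssim\|[\![u]\!]\|_{j,F}^2+\|[\![u]\!]\|_{j,F}\|\nabla u\|_{D_F}.
\end{aligned}
$$

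Now (5) and (12) give $\|\nabla u\|^2\lesssim\|\bar\partial u\|^2+\mathcal J^2+\mathcal J\|\nabla u\|$, and Young's inequality completes the proof. ∎

*Proof of Theorem 2 for $k\ge k_0$.* Lemma 2, applied on both sides of each edge, shows for $k\ge k_\delta$ that

$$
\sum_Fc_F^2\lesssim\delta^2\|\nabla u\|^2+C_\delta^2\|\bar\partial u\|^2 .
$$

We fix $\delta$ so small that the first term can be absorbed in (11), and take $k_0=k_\delta$. ∎

### 5.3. The remaining degrees

Only finitely many degrees are left. In this subsection $k\ge2$ is fixed, constants may depend on it, and the mesh is quasi-uniform.

Both sides of (9) are scale invariant, so we take $h=1$. Every vertex then has distance at least some $r\sim1$ from all triangles that do not contain it. We abbreviate

$$
\mathcal E=\mathcal E(u),\qquad \mathcal N=\|\nabla u\|+\mathcal E .
$$

On each triangle, expand $u$ in powers of $z$ and $\bar z$ about the centroid. Let $w$ be the holomorphic polynomial obtained by discarding all terms that contain $\bar z$. The discarded coefficients are $O(\|\bar\partial u\|_T)$. Outside the mesh we set $w=0$.

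Put $P(x)=L_k(1-2x)$. Then

$$
P(1-x)=(-1)^kP(x),\qquad \ell_m:=P^{(m)}(0)=(-1)^m\frac{(k+m)!}{m!\,(k-m)!}\ne0\quad(0\le m\le k).
$$

For an orientation $e$ of an edge $F$, define $\mu_e\in\mathbb R$ by

$$
(I-\Pi^{k-1})[\![u]\!]_e(a_e+xz_e)=\mu_ez_eP(x).
$$

Thus $|\mu_e|\sim|c_F|$ and $\mu_{e^*}=(-1)^k\mu_e$. Set $\eta_e=\|\bar\partial u\|_{D_F}+\|\Pi^{k-1}[\![u]\!]\|_F$, so that $\sum_e\eta_e^2\lesssim\mathcal E^2$. For $0\le x\le1$ and $0\le m\le k$ we have

$$
[\![w^{(m)}]\!]_e(a_e+xz_e)=\mu_ez_e^{1-m}P^{(m)}(x)+O(\eta_e). \tag{13}
$$

For $m=0$ this follows from the definitions. The remainder is a polynomial of degree at most $k$ in $x$, so its derivatives are also $O(\eta_e)$. Since $w$ is holomorphic on each side, differentiating in $x$ gives the other cases.

Combining (10) and (13) at a vertex $a$, with $\eta_a=\sum_{e:\,a_e=a}\eta_e$, yields

$$
\sum_{e:\,a_e=a}\mu_ez_e^{1-m}=O(\eta_a),\qquad m=0,\dots,k. \tag{14}
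$$

For $k\ge5$ these are at least six equations per vertex. We combine them with the known fact that planar graphs of minimal degree seven grow exponentially, cf. [4].

**Lemma 5.** *If $k\ge5$, then $\sum_e\mu_e^2\lesssim\mathcal E^2$.*

*Proof.* Let $S$ be a set of at most six edges starting at $a$. The numbers $z_e$ have modulus $\sim1$ and mutual distance at least $r$. Hence the Vandermonde type matrix $(z_e^{1-m})_{0\le m<|S|,\,e\in S}$ has a bounded inverse, and (14) gives

$$
\sum_{e\in S}\mu_e^2\lesssim\eta_a^2+\sum_{e\notin S,\ a_e=a}\mu_e^2 . \tag{15}
$$

Let $X_0$ be the set of all vertices. Let $X_{n+1}$ consist of the vertices in $X_n$ that have at least seven neighbours in $X_n$. Denote by $M_n$ the sum of $\mu_e^2$ over all edges with an endpoint outside $X_n$, so that $M_0=0$.

An edge counted in $M_{n+1}$ but not in $M_n$ joins some $a\in X_n\setminus X_{n+1}$ to a vertex of $X_n$. There are at most six such edges at $a$, and all other edges at $a$ are counted in $M_n$. By (15),

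$$
M_{n+1}\lesssim M_n+\mathcal E^2 .
$$

It remains to show that $X_n$ is empty for some $n\lesssim1$. Suppose that $a\in X_n$. For $0\le m\le n$, let $Y_m$ be the set of vertices in $X_{n-m}$ at distance at most $m$ from $a$. Then $Y_m\subset Y_{m+1}$, and each vertex of $Y_m$ has at least seven neighbours in $Y_{m+1}$.

By Euler's formula, the degrees in the planar graph induced on $Y_{m+1}$ sum to at most $6|Y_{m+1}|$. Therefore $7|Y_m|\le6|Y_{m+1}|$. As the vertices are $r$-separated,

$$
(7/6)^n\le|Y_n|\lesssim(n+1)^2 ,
$$

which bounds $n$. ∎

For $k\le4$ this count fails, and we use instead that the $\mu_e$ are real. For $k=2$, the equations (14) with $m=1,2$ and zero right-hand side define the discrete holomorphic quadratic differentials of Lam and Pinkall [14]. In that case the identity below is the conjugacy of conforming and nonconforming discrete harmonic functions [18].

For $k=4$ we shall need to subtract a slowly varying function from $w$.

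**Lemma 6.** *There is a continuous function $g:\mathbb C\to\mathbb C$ with*

$$
\sum_e|g(a_{e^*})-g(a_e)|^2\lesssim\mathcal E^2,\qquad\sum_e|\{w\}_e(a_e)-g(a_e)|^2\lesssim\mathcal N^2 .
$$

*Proof.* See Appendix A. ∎

**Lemma 7.** *If $k\in\{2,3,4\}$, then $\sum_e\mu_e^2\lesssim\mathcal E\mathcal N$.*

*Proof.* We write $X\approx Y$ for $|X-Y|\lesssim\mathcal E\mathcal N$. By inverse inequalities, the numbers $\mu_e$ and $\|w^{(m)}\|_{L^\infty(T)}$, $m\ge1$, form sequences of $\ell^2$ norm $\lesssim\mathcal N$. A sum of local products of such numbers with $O(\eta_e)$ is therefore $\approx0$.

Define the real polynomials

$$
\psi_e(x)=\operatorname{Im}\frac{\{w\}_e(a_e+xz_e)}{z_e},\qquad\Psi=\sum_e\mu_e\psi_e ,
$$

where the sum runs over all oriented edges. Since $\psi_{e^*}(x)=-\psi_e(1-x)$,

$$
\Psi(1-x)=(-1)^{k+1}\Psi(x),\qquad \Psi^{(m)}(0)=\operatorname{Im}\sum_e\mu_ez_e^{m-1}\{w^{(m)}\}_e(a_e). \tag{16}
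$$

In particular, $\Psi$ has degree at most $k-1$.

*Step 1: an energy identity.* The Jacobian of the holomorphic map $w'$ is $|w''|^2$, so

$$
\|w''\|_T^2=\int_{\partial T}\operatorname{Re}w'\;d(\operatorname{Im}w').
$$

Because $\mu_e$ is real, (13) gives $[\![\operatorname{Re}w']\!]_e=\mu_eP'+O(\eta_e)$ and $[\![\operatorname{Im}w']\!]_e=O(\eta_e)$. The derivative of the latter jump along the edge is $O(\eta_e)$ as well. Moreover, $\{\operatorname{Im}w'\}_e=\psi_e'$. Summing over the triangles and counting each edge with both orientations, we find

$$
2\|w''\|^2\approx\int_0^1P'\Psi''\,dx. \tag{17}
$$

We claim that all coefficients of $\Psi''$ are $\approx0$. For $k=2$ this is clear, since $\Psi$ is affine.

*Step 2: the case $k=3$.* For each of the three degrees, apply (10) to $(w')^2$. Its jump is $2[\![w']\!]_e\{w'\}_e$, and $[\![w']\!]_e(a_e)=\ell_1\mu_e+O(\eta_e)$. Summing over the vertices and using (16) gives

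$$
\Psi'(0)\approx0. \tag{18}
$$

For $k=3$, the symmetry in (16) forces $\Psi=\alpha+\lambda x(1-x)$. Thus (18) says that $\lambda\approx0$, which proves the claim.

*Step 3: the case $k=4$.* At each vertex $a$, apply (10) to $(w-g(a))w''$. By the product rule for jumps,

$$
\sum_{e:\,a_e=a}\Big([\![w]\!]_e\{w''\}_e+\big(\{w\}_e-g(a)\big)[\![w'']\!]_e\Big)(a)=0 .
$$

Insert (13) with $m=0$ and $m=2$, sum over $a$, and take imaginary parts. The second estimate of Lemma 6 controls the remainders, and we obtain

$$
\Psi''(0)+\ell_2\Psi(0)\approx\ell_2\operatorname{Im}\sum_e\mu_e\frac{g(a_e)}{z_e}=\frac{\ell_2}2\operatorname{Im}\sum_e\mu_e\frac{g(a_e)-g(a_{e^*})}{z_e}\approx0. \tag{19}
$$

Here we used $\mu_{e^*}=\mu_e$ and the first estimate of Lemma 6.

Now $\ell_2=180$, and $\Psi=\alpha s+\lambda s^3$ with $s=1-2x$. Relations (18) and (19) become

$$
\alpha+3\lambda\approx0,\qquad24\lambda+180(\alpha+\lambda)\approx0 .
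$$

Hence $336\lambda\approx0$, which proves the claim.

In all three cases (17) gives $\|w''\|^2\lesssim\mathcal E\mathcal N$. Finally, (13) with $m=2$ shows that $\sum_e\mu_e^2\lesssim\|w''\|^2+\mathcal E^2$. ∎

*Proof of Theorem 2 for $2\le k<k_0$.* Lemmas 4, 5 and 7 give $\mathcal N^2\lesssim\mathcal E^2+\mathcal E\mathcal N$, and so $\mathcal N\lesssim\mathcal E$. The largest of these finitely many constants and the one for $k\ge k_0$ serves for all $k\ge2$. ∎

### 5.4. Consequences for preconditioning

**Corollary 1.** *Let $k\ge2$. Assume either that $d=3$, or that $d=2$, the boundary conditions are as in Theorem 2 and the mesh is quasi-uniform. Then, uniformly in $h$ and $k$,*

$$
|\cdot|_{\operatorname{dev},h}\sim\|\cdot\|_{\varepsilon,h}\qquad\text{on }\mathcal V_h .
$$

*For all $\theta\in[0,1]$ we have $A_\theta\le A_1\lesssim\gamma_kA_\theta$. Consequently, for every symmetric positive definite preconditioner $\hat A$, the spectral condition numbers satisfy*

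$$
\kappa(\hat A^{-1}A_\theta)\lesssim\gamma_k\,\kappa(\hat A^{-1}A_1).
$$

*Proof.* By (4) and Theorem 1 or 2, $d^{-1}\|\operatorname{div}u\|^2\le\|\nabla u\|^2\lesssim|(u,\hat u)|_{\operatorname{dev},h}^2$. This is the first claim. The others follow from (6) and Lemma 3. ∎

The preconditioners of [13] can thus be applied to $A_0$ without modification. Since any single mesh is quasi-uniform with some constant, $A_0$ is also positive definite on *every* mesh, for $k\ge2$ and the boundary conditions above.

**Remark 2.** The factor $\gamma_k$ does not occur for HDG methods with projected jumps [15]. For a fixed $\alpha>d+1$, consider the quadratic form

$$
\sum_T\Big(\|\operatorname{dev}\varepsilon(u)\|_T^2-2\big(\varepsilon(u)_{nt},(u-\hat u)_t\big)_{\partial T}+\alpha\sum_{F\in\mathcal F_T}\|\Pi^{k-1}(u-\hat u)_t\|_{j,F}^2\Big).
$$

The trace $\varepsilon(u)_{nt}=(\operatorname{dev}\varepsilon(u))_{nt}$ has degree $k-1$. By (2) and Young's inequality, the form is therefore equivalent to $|\cdot|_{\operatorname{dev},h}^2$. Under the assumptions of Corollary 1 it is coercive in $\|\cdot\|_{\varepsilon,h}$, uniformly in $h$ and $k$, without any bulk viscosity.

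### 5.5. Traction boundary conditions

Theorem 1 allows a traction boundary. In two dimensions the discretization inherits the well-known failure of the continuous inequality.

**Lemma 8.** *Let $d=2$, let $k\ge2$ be fixed, and let $\Gamma_N$ have positive measure. Then the smallest eigenvalue of $A_1^{-1}A_0$ tends to zero as $h\to0$.*

*Proof.* Choose $z_0\notin\overline\Omega$ so close to an interior point of $\Gamma_N$ that, with $r=\operatorname{dist}(z_0,\Omega)$, the disc $B(z_0,4r)$ meets $\partial\Omega$ only in $\Gamma_N$. Let $\chi$ be a cutoff equal to one on $B(z_0,2r)$ and supported in $B(z_0,3r)$. Put

$$
u_m=\chi\,\Big(\frac r{z-z_0}\Big)^m .
$$

Then $\|\bar\partial u_m\|\le C2^{-m}$ and $\|\partial u_m\|\ge C^{-1}(3/2)^{-m}$. By (5), one of the fields $v=u_m$ and $v=iu_m$ satisfies

$$
\|\operatorname{dev}\varepsilon(v)\|\le C(3/4)^m\|\operatorname{div}v\| .
$$

The continuous piecewise linear interpolants $v_h$ converge to $v$ in $H^1$. For small $h$, the pair $(v_h,(v_h)_t)$ lies in $\mathcal V_h$ and its facet terms vanish. By (6) and Lemma 3, the upper limit of the smallest eigenvalue is at most $C(3/4)^{2m}$. As $m$ is arbitrary, the claim follows. ∎

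## 6. The lowest order case

For $k=1$ the operator $A_0$ can have a kernel with local support, in both dimensions and for all boundary conditions.

Let $K$ be a simplex with vertices $v_0,\dots,v_d$ and centroid $0$. Fix $0<\rho<1/d$, so that the points $-\rho v_i$ lie inside $K$. For each proper subset $I\subsetneq\{0,\dots,d\}$, including the empty one, let

$$
T_I=\operatorname{conv}\big(\{v_i:i\in I\}\cup\{-\rho v_i:i\notin I\}\big).
$$

These $2^{d+1}-1$ simplices triangulate $K$ without subdividing its facets. They form a Schlegel diagram of the cross-polytope. For $d=2$ this is the Morgan–Scott split from spline theory [5, 17]. For fixed $\rho$, splitting any collection of elements in this way preserves conformity, shape regularity and quasi-uniformity.

**Theorem 3.** *Let $k=1$ and $d\in\{2,3\}$. If $\mathcal T_h$ arises from another mesh by splitting $M$ elements as above, then $\dim\ker A_0\ge M$.*

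*Proof.* It suffices to construct one kernel function supported in $K$. Put $v_I=\sum_{i\in I}v_i$, and for $m=|I|$ define

$$
u_I(x)=\Big(\sum_{l=m}^d(-\rho)^l\Big)x-\frac{(-\rho)^m}{d}\,v_I .
$$

Let $u=u_I$ on $T_I$. For the full index set the formula gives $u_I=0$, and we let that set label the exterior of $K$.

Each facet $F$ of the split separates a label $I$ from a label $I\cup\{l\}$ with $l\notin I$. Since $\sum_iv_i=0$, its centroid is

$$
x_F=d^{-1}\big((1+\rho)v_I+\rho v_l\big).
$$

Subtracting the two formulas gives

$$
u_{I\cup\{l\}}(x)-u_I(x)=-(-\rho)^m(x-x_F).
$$

On $F$ this jump is tangential and has mean zero. Hence $u\in V_h$, and $\hat u=\Pi^0u_t$ is single valued and vanishes on $\partial K$. On each element $\nabla u$ is a multiple of the identity, so $|(u,\hat u)|_{\operatorname{dev},h}=0$. By Lemma 3, $(u,\hat u)\in\ker A_0$. Finally, $u\neq0$, because $\operatorname{div}u=d(-\rho)^d$ on $T_I$ when $|I|=d$. ∎

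The lowest order method of [6] and [13, Section 7] uses an $H(\operatorname{div})$-conforming vorticity. The field above is curl-free on each element. With $\omega=0$ it is therefore also a kernel function of that method once the grad-div term for the velocity is removed.

## 7. Conclusions

For $k\ge2$, trace-free stresses do control the divergence of the discrete velocity. We proved this on shape regular tetrahedral meshes, and on quasi-uniform triangular meshes under the boundary conditions of Theorem 2. The estimates are uniform in the degree in the HDG norm.In the MCS norm they contain the element-level constant $\gamma_k$, whose growth we have not estimated. In two dimensions we have not treated outlets $\Gamma_{\tilde N}$ of general shape, nor the degrees below $k_0$ without quasi-uniformity. For $k=1$, and for planar problems with a traction boundary, the grad-div term cannot be omitted in general.

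## Appendix A. Interpolation

*Proof of Lemma 6.* The distributional derivative $\bar\partial u$ on $\mathbb C$ is the element-wise derivative plus a measure on each edge. The density of that measure is $[\![u]\!]$ times a constant of modulus $1/2$.

The polynomial $c_FL_k$ has mean zero, so it is the tangential derivative of a polynomial that vanishes at both ends of $F$. In the sense of distributions, therefore,

$$
\bar\partial u=m_0+\partial_1m_1+\partial_2m_2 .
$$

The measure $m_0$ collects the element-wise derivative and the projected jumps, while $m_1$ and $m_2$ collect the primitives of $c_FL_k$. Their total variations on the closed triangles satisfy

$$
\sum_T|m_0|(\overline T)^2\lesssim\mathcal E^2,\qquad\sum_T|m_l|(\overline T)^2\lesssim\sum_Fc_F^2\lesssim\mathcal N^2\quad(l=1,2).
$$

Let $\varphi$ be a smooth mollifier supported in $B(0,r/2)$. By bounded overlap,

$$
\|\varphi*m_0\|_{H^2(\mathbb C)}\lesssim\mathcal E,\qquad\|\varphi*m_l\|_{H^2(\mathbb C)}\lesssim\mathcal N\quad(l=1,2).
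$$

Define $g_1$ through its Fourier transform,

$$
\hat g_1(\xi)=\frac{2\,(\xi_1\widehat{\varphi*m_1}+\xi_2\widehat{\varphi*m_2})}{\xi_1+i\xi_2},\qquad\text{and put}\quad g=\varphi*u-g_1 .
$$

The multipliers are bounded, so $\|g_1\|_{H^2}\lesssim\mathcal N$. Moreover $\bar\partial g=\varphi*m_0$, and Plancherel's theorem gives $\|\nabla g\|_{H^2}=2\|\bar\partial g\|_{H^2}\lesssim\mathcal E$. The embedding $H^2\subset L^\infty$ on unit discs around the vertices now yields

$$
\sum_e\sup_e|\nabla g|^2\lesssim\mathcal E^2,\qquad\sum_a|g_1(a)|^2\lesssim\mathcal N^2 .
$$

The first bound proves the first claim.

For the second claim, note that $B(a,r/2)$ meets only triangles containing $a$. Hence $|\{w\}_e(a)-(\varphi*u)(a)|$ is bounded by a multiple of the norms of $\nabla u$ on these triangles and of $[\![u]\!]$ on the edges at $a$. Since

$$
\|[\![u]\!]\|_F\lesssim\|\Pi^{k-1}[\![u]\!]\|_F+\|\nabla u\|_{D_F},
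$$

the squares of these differences sum to $\lesssim\mathcal N^2$. Together with the bound on $g_1$, this proves the second claim. ∎

## Appendix B. Trace estimates

*Proof of Lemma 1.* The space $\mathbf{CK}$ is invariant under similarities. We may assume that $F\subset\{x_3=0\}$ has unit diameter and centroid $0$. With $z=x_1+ix_2$, the trace of $q$ is

$$
\begin{aligned}
q_1+iq_2&=(a_1+ia_2)+(\lambda+iW_{21})z+(b_1-ib_2)z^2=:c_0+c_1z+c_2z^2,\\
q_3&=a_3+W_{31}x_1+W_{32}x_2-b_3|z|^2 .
\end{aligned}
$$

All ten parameters can be read off from these formulas, which proves the second statement.

For the first, write $z=\alpha\xi+\beta\bar\xi$, where $\xi$ ranges over the triangle whose vertices are the cube roots of unity. Shape regularity gives $|\alpha|+|\beta|\sim1$ and $\big||\alpha|-|\beta|\big|\sim1$.

Let $\langle\cdot\rangle$ denote the mean value. By rotational symmetry, $\langle\xi^m\bar\xi^n\rangle=0$ unless $m\equiv n \pmod 3$. Also $\langle|\xi|^2\rangle=1/4$ and $\langle\xi^3\rangle=1/10$. Thus

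$$
\langle(q_1+iq_2)\,\xi\rangle=\frac{\beta c_1}4+\frac{\alpha^2c_2}{10},\qquad\langle(q_1+iq_2)\,\bar\xi\rangle=\frac{\alpha c_1}4+\frac{\beta^2c_2}{10}.
$$

The determinant of this system is $(\beta^3-\alpha^3)/40$, which is bounded away from zero. The linear moments therefore control $c_1$ and $c_2$, and the mean value then controls $c_0$. ∎

*Proof of Lemma 2.* After an orientation preserving similarity, $F=[-1,1]$ and $T$ lies in the upper half plane. Then $T$ contains a fixed isosceles triangle $T_0$ with base $F$, determined by the shape regularity.

Subtracting a constant from $v$ does not change $c$. After doing so, we can extend $v|_{T_0}$ to a compactly supported $\tilde v\in H^1(\mathbb C)$ with $\|\nabla\tilde v\|_{\mathbb C}\le C_0\|\nabla v\|_T$, where $C_0$ depends only on $T_0$.

The function $v(\cos\vartheta)$ is a trigonometric polynomial of degree $k$. Its coefficient of $e^{-ik\vartheta}$ is

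$$
v_{-k}=c\,4^{-k}\binom{2k}k,\qquad\text{so that}\qquad|c|\le2\sqrt k\,|v_{-k}| .
$$

The map $\zeta=\vartheta+iy\mapsto\cos\zeta$ takes the half cylinder $Z=(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$ conformally onto $\mathbb C\setminus F$. The part with $-\pi<\vartheta<0$ corresponds to the upper half plane. Let $V(\zeta)=\tilde v(\cos\zeta)$, and let $Z_0$ be the preimage of $T_0$. The trace of $V$ at $y=0$ is $v(\cos\vartheta)$. By conformal invariance,

$$
\|\bar\partial V\|_{Z_0}\le\|\bar\partial v\|_T,\qquad\|\bar\partial V\|_Z\le C_0\|\nabla v\|_T .
$$

Following the idea of Carleman's quenching function [1], we test with the holomorphic function

$$
\phi(\zeta)=\exp\big(ik\zeta+i\lambda e^{i\zeta}\big),\qquad|\phi|=\exp\big(-ky-\lambda e^{-y}\sin\vartheta\big),\qquad\lambda>0 .
$$

At $y=0$ it equals $e^{ik\vartheta}$ plus terms of frequency greater than $k$. Integration by parts gives

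$$
2\pi v_{-k}=\int_{-\pi}^{\pi}v(\cos\vartheta)\,\phi(\vartheta)\,d\vartheta=2i\int_Z\phi\,\bar\partial V .
$$

Consequently,

$$
|c|\le\frac{2\sqrt k}\pi\Big(\|\phi\|_Z\,\|\bar\partial v\|_T+C_0\,\|\phi\|_{Z\setminus Z_0}\|\nabla v\|_T\Big). \tag{20}
$$

We have $k\|\phi\|_Z^2\le\pi e^{2\lambda}$ for all $k$. For the other norm, substitute $y=s/k$. If $-\pi<\vartheta<0$ and $s>0$, then $\vartheta+is/k\in Z_0$ for all sufficiently large $k$. By dominated convergence,

$$
\lim_{k\to\infty}k\|\phi\|_{Z\setminus Z_0}^2=\frac12\int_0^\pi e^{-2\lambda\sin\vartheta}\,d\vartheta\le\frac\pi{4\lambda}.
$$

We choose first $\lambda$ and then $k_\delta$ so large that the coefficient of $\|\nabla v\|_T$ in (20) is at most $\delta$ for all $k\ge k_\delta$. The lemma follows with $C_\delta=2e^\lambda/\sqrt\pi$. ∎
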